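# Sharp Thresholds for Recovering and Counting Poisson–Dirichlet Clusters of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods such as VariScan cluster $p$ covariates, observed on $n$ subjects, with a Poisson–Dirichlet process. We determine how many subjects are needed to recover all the clusters. We assume that the latent vectors have i.i.d. elements, that the noise distributions are mutually absolutely continuous, that the cluster frequencies decay with index $d\in[0,1)$, and that $(\log p)/n\to R$. There is an explicit constant $R_c$ such that the whole partition can be recovered if $R<R_c$, while every method fails if $R>R_c$. For $d>0$, the exact number of clusters has its own sharp threshold $R_q\ge R_c$, and the inequality can be strict. For the Dirichlet process, the number of clusters is consistently estimable below the lautum information of the noise model and not above it. A polynomial-time procedure attains the thresholds without knowing the model, given three suitable tuning constants. The VariScan posterior attains them for prior-almost every value of its parameters.

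## 1. Introduction

Many regression studies measure far more covariates than subjects, and a common first step is to group covariates that are noisy copies of one latent pattern. Three questions arise. *(i) Allocation:* how many subjects are needed to place every covariate in its correct cluster? *(ii) Enumeration:* how many are needed to learn the exact number of clusters? *(iii) Efficiency:* does a nonparametric Bayesian posterior, or any fast algorithm, succeed with that many? This paper answers these questions, with exact leading constants, for clusters of Poisson–Dirichlet type.

### 1.1. Motivating model

Guha and Baladandayuthapani (2016) proposed VariScan for gene expression data. It allocates the covariates by a two-parameter Poisson–Dirichlet process (PDP) with discount $d$, and draws the elements of the latent vectors from a common unknown distribution. Their Theorem 4.1 asserts consistency for a *fixed* finite set of covariates, provided $p$ exceeds an unspecified function of $n$.

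The method is used for more than this. Its regression stage conditions on an estimated allocation of *all* the covariates, and its simulations report the exact number of clusters. For these purposes additional covariates make the problem harder, and the question is how large $p$ may be.

### 1.2. Challenges of power-law cluster sizes

For $d>0$, a PDP allocation has about $p^d$ clusters. Their sizes range over every scale from 1 to order $p$, and a positive fraction are singletons. The latent vectors of the smallest clusters cannot be estimated consistently, so one cannot estimate all the centers and then classify. Comparing covariates in pairs wastes the information in the large clusters. Moreover, errors are caused by atypical latent vectors, and the degree of atypicality present at a given scale depends on the number of clusters at that scale.

### 1.3. Three sources of error

We show that the thresholds are determined by three kinds of mistake:

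1. A cluster of size two is confused with two singletons.
2. A member of a large cluster is confused with a singleton.
3. A covariate is moved from one large cluster to another.

Here "large" means of size at least a positive power of $p$. Each mistake has an exponent given by one-subject integrals, and each can be the binding one. The third exponent is built from Gallager's (1965) random-coding and expurgated functions, with an argument fixed by the discount parameter. Only the first two mistakes change the number of clusters.

The consequences are simple for Gaussian latent elements and noise with a small variance ratio $s$. Exact allocation requires $n\approx4s^{-1}\log p$ subjects under a Dirichlet process, and exact counting requires half as many. Under a PDP with $d>0$, both require $n\approx(6+4\sqrt2)\,d\,s^{-2}\log p$.

### 1.4. Existing approaches and limitations

In fixed dimension, Miller and Harrison (2014) showed that PDP mixtures are inconsistent for a finite number of components. Ascolani et al. (2023) restored consistency for certain Dirichlet process mixtures with a prior on the mass parameter. Chandra et al. (2023) let the dimension grow with the number of objects fixed. Johndrow et al. (2018) proved impossibility results for recovering many small clusters, and suggested that logarithmically many features might suffice. Bunea et al. (2020) found optimal rates for variable clustering, up to constants.

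Sharp constants are known for Gaussian mixtures with two components (Ndaoud, 2022) or at most logarithmically many (X. Chen and Yang, 2021; J. Chen and Yang, 2026). They are also known for matching problems in which the views, and hence the cluster sizes, are prescribed (Dai et al., 2023; Wang and Hu, 2026). Our first kind of mistake is the counterpart of the unbalanced alignment error of Dai et al. Chachamovitz and Weinberger (2026) bound the error of clustering noisy reads drawn uniformly from unknown sequences. To our knowledge, no sharp threshold was available when the cluster sizes span all scales.

Several of our tools are classical. The upper bounds adapt inequalities of Gallager (1965) and Forney (1968). Expurgated exponents are known to describe typical random codes (Barg and Forney, 2002). Lemma A.3 is a variant of the covering lemma of El Gamal and van der Meulen (1981). Marking a tilted subpopulation and revealing the rest of the data is also used by Wang and Hu (2026). The passage from an estimator to the posterior follows Doob (1949).

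Section 2 gives the model and the exponents, Section 3 the procedure, and Section 4 the theorems. Section 5 contains examples. The proofs are in the Appendix.

## 2. Covariate clustering model

### 2.1. The true model

Let $G$ be a distribution on a standard Borel space, and let $f_v$ be a probability kernel from that space to the real line. Write $m=\int f_v\,G(dv)$. We make the following assumptions.

**(a)** The allocation variables $c_1,c_2,\ldots$ are i.i.d. with probabilities $\pi_1\ge\pi_2\ge\cdots$, where $\pi_2>0$. For some index $d\in[0,1)$,
$$\log\pi_k/\log k\to-1/d .$$
For $d=0$ the limit is $-\infty$, and finite mixtures are included.

**(b)** The latent elements $v_{ik}$ are i.i.d. from $G$ and independent of the allocations. Given both, the covariates $x_{ij}\sim f_{v_{ic_j}}$ are independent.

**(c)** Each $f_v$ has a strictly positive density $g(v,\cdot)$ with respect to $m$, and $f_v\ne m$ with positive $G$-probability.

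**(d)** We observe $\boldsymbol X_n=(x_{ij})_{i\le n,\,j\le p}$. Here $p\ge n$ is nondecreasing in $n$, and $(\log p)/n\to R\in[0,\infty)$.

The parameter $\theta=(\pi,G,f)$ does not depend on $n$. Let $\mathcal C$ be the partition of $\{1,\ldots,p\}$ induced by the allocations, and let $q$ be its number of blocks.

**VariScan as a special case.** The ranked weights of a PDP with discount $d$ satisfy (a) almost surely (Pitman, 2006, Chapter 3). VariScan's latent element is a pair $(v,z)$, where $v$ comes from a Dirichlet process realization and $z$ is Bernoulli. The kernel is normal with mean $v$ and one of two variances, selected by $z$. Thus (a)–(c) hold almost surely under the VariScan prior.

### 2.2. Three information exponents

Two co-clustered covariates of one subject have law $m_2=\int f_v\otimes f_v\,G(dv)$. Let $g_2$ be its density with respect to $m\otimes m$. By (c), $m_2\ne m\otimes m$. Define
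$$Z_y(v)=\int g(v,x)^y\,m(dx),\qquad M_u(x)=\int g(v,x)^u\,G(dv),$$
$$B(v,v')=\int\sqrt{g(v,x)g(v',x)}\,m(dx).$$
Suppose first that $d>0$.

**A pair or two singletons.** Let
$$\psi(t)=-\log\iint g_2^{1-t}\,dm\,dm,\qquad F=\max_{0<t<1}\frac{\psi(t)}{1+t}.$$

**A large cluster or a singleton.** For $0<y<1$ and $w>y$, let
$$\Psi(w,y)=\begin{cases}-w\log\int Z_y^{1/w}\,dG,& w\ge1,\\[2pt] -\log\int M_{y/w}^{\,w}\,dm,& w\le1,\end{cases}
\qquad S(d)=\sup_{0<y<1,\ y\le dw}\frac{\Psi(w,y)}{1+w-y}.$$

**One large cluster or another.** Let
$$\Lambda(u)=\begin{cases}-\tfrac12\log\iint B^{2u}\,dG\,dG,& 0<u\le\tfrac12,\\[2pt] -u\log\int M_u^{1/u}\,dm,& \tfrac12\le u<1,\end{cases}
\qquad A(d)=\sup_{0<u\le d}\Lambda(u).$$
In Gallager's notation, $\Lambda(u)/u$ is $E_x(1/(2u))$ on the first branch and $E_0(1/u-1)$ on the second.

**The thresholds.** For $d>0$, put
$$R_q=\frac{\min\{F,\,S(d)\}}{d},\qquad R_c=\frac{\min\{F,\,S(d),\,A(d)\}}{d}.\tag{1}$$
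For $d=0$, put
$$R_q=-\iint\log g\,dG\,dm,\qquad R_c=-\iint\log B\,dG\,dG.\tag{2}$$
The quantities in (2) may be infinite, and Jensen's inequality gives $R_c\le R_q$. The first is the lautum information between a latent element and its observation (Palomar and Verdú, 2008).

## 3. Inference procedure

The procedure has three tuning constants: an integer $K$, and numbers $\varepsilon\in(0,1)$ and $\eta>0$. It uses no other knowledge of $\theta$. Like the greedy method of Wang and Dunson (2011), it scans the covariates with a Pólya-urn rule. It differs in keeping the small clusters in a pool, where they are found by pairwise tests.

**Preprocessing.** Divide the line into the intervals of length $2^{-K}$ that tile $[-K,K)$, together with the two remaining half-lines. Replace each $x_{ij}$ by its cell. Then, independently with probability $\varepsilon$, replace that cell by a uniformly chosen one.

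Let $\hat m$ be the empirical distribution of the first column. Among all pairs of the first $n$ columns, let $\hat m_2$ be the joint empirical distribution farthest in total variation from $\hat m\otimes\hat m$. Put $\hat g_2=\hat m_2/(\hat m\otimes\hat m)$. A superscript $(n)$ denotes a product over subjects.

Let $h=\lceil e^{n\eta}\rceil$ and $p_r=\min(h^r,p)$. Stage $r$ processes the unseen covariates up to index $p_r$, and $\hat q_r$ is the number of clusters at its end. Initially the pool is empty and no cluster is *established*.

**Stage $r$(a): screening.** At stage 1, all new covariates enter the pool. At later stages, a new column $\boldsymbol x$ enters the pool unless
$$\sum_{k\text{ established}}\hat\pi_k\hat f_k(\boldsymbol x)>\frac{\hat q_{r-1}}{p_{r-1}}\,\hat m^{(n)}(\boldsymbol x).\tag{3}$$
If (3) holds, it joins the established cluster with the largest summand.

**Stage $r$(b): linking.** Let $N$ be the size of the pool. Link two members $\boldsymbol x,\boldsymbol x'$ if $\hat g_2^{(n)}(\boldsymbol x,\boldsymbol x')>N$. The connected components are the pool's clusters.

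**Stage $r$(c): promotion.** Each component with at least $h$ members leaves the pool and becomes established. Its $\hat\pi_k$ is its size divided by $p_r$. Its $\hat f_k$ is the product, over subjects, of the empirical distributions of its members. These estimates are never updated.

The output is the clustering at the end of the stage with $p_r=p$. The number of stages is bounded, and the total cost is $O(np^2)$ operations. Because the estimates are frozen, moving a covariate between established clusters affects no later decision. This is what allows correct counting without correct allocation.

## 4. Clustering consistency

Assumptions (a)–(d) are in force throughout.

**Theorem 4.1.** *If $R<R_c$, there are rational tuning constants for which the procedure returns $\mathcal C$ with probability $1-O(e^{-cn})$, for some $c>0$. If $R<R_q$, there are rational tuning constants for which it returns exactly $q$ clusters with probability $1-O(e^{-cn})$.*

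The constants may depend on $\theta$ and $R$. The proof takes $K$ large, then $\varepsilon$ small, then $\eta$ small; see Appendix B.

**Theorem 4.2.** *Let $\hat{\mathcal C}$ and $\hat q$ be any estimators, possibly randomized. In parts 1 and 2 they may use $\theta$.*

1. *If $R>R_c$, then $P(\hat{\mathcal C}=\mathcal C)\to0$.*
2. *If $d>0$ and $R>R_q$, then $P(\hat q=q)\to0$.*
3. *Suppose $\pi$ is the ranked weight sequence of a Dirichlet process with mass $\alpha$, and $\hat q$ may use $(\alpha,G,f)$. If $R>R_q$, then, averaging over $\pi$,*
$$\liminf P(\hat q\ne q)\ge\frac{1-e^{-\alpha}}{2\max(1,2\alpha)}.$$

See Appendix C. Part 2 cannot hold for every sequence with $d=0$, since in a finite mixture $q$ is eventually determined by $\pi$.

**Theorem 4.3.** *Let $\Pi$ be any prior on $\theta$ under which (a)–(c) hold almost surely, such as the full VariScan prior with all hyperparameters unknown. For $\Pi$-almost every $\theta$:*

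1. *The posterior probability of the true partition, given $\boldsymbol X_n$, tends to 1 almost surely if $R<R_c(\theta)$. It tends to 0 in probability if $R>R_c(\theta)$.*
2. *The posterior probability of the true number of clusters tends to 1 almost surely if $R<R_q(\theta)$. It tends to 0 in probability if $d>0$ and $R>R_q(\theta)$.*

See Appendix D.

**Remark.** Theorems 4.1 and 4.2 cover every $(G,f)$ satisfying (c), including the non-atomic latent distributions in the consistency theorem of Guha and Baladandayuthapani. Theorem 4.3 allows an exceptional set of prior probability zero. Under the VariScan prior, non-atomic distributions form such a set, and we make no claim of posterior consistency for them.

## 5. Examples

### 5.1. Gaussian noise

Let $f_v=N(v,\tau^2)$, let $G$ have finite variance $\sigma^2$, and put $s=\sigma^2/\tau^2$. For $d=0$, formula (2) gives
$$R_c=s/4,\qquad R_q=s-I,$$
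where $I\le\frac12\log(1+s)$ is the mutual information between a latent element and its observation. Hence $R_q\ge2R_c$. Under a Dirichlet process, counting the clusters takes at most half as many subjects as finding them.

Now let $G$ be normal, and let $\rho=s/(1+s)$ be the within-cluster correlation. Gaussian integration gives
$$\psi(t)=\tfrac12\log(1-t^2\rho^2)-\tfrac t2\log(1-\rho^2),\qquad \Lambda(u)=\tfrac12\min\{\tfrac12,1-u\}\log(1+us).$$
Fix $d>0$ and let $s\to0$. Then $F\sim(3-2\sqrt2)s^2/2$. In contrast, $A(d)$ and $S(d)\ge\Psi(1,d)/(2-d)$ are at least of order $s$. So $R_c=R_q=F/d$ for small $s$, which gives the sample size quoted in Section 1.3. The same constant $3+2\sqrt2$ occurs in Dai et al. (2023).

### 5.2. Categorical covariates

Let $G$ be uniform on $J$ symbols. Each observation equals its latent element, except that with probability $J^{-2}$ it is redrawn uniformly. After division by $\log J$, as $J\to\infty$:

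- $\psi(t)$ tends to $\min\{t,2(1-t)\}$;
- $\Psi(w,y)$ tends to $\min\{\min(w,1)-y,\,2y\}$;
- $\Lambda(u)$ tends to $\frac12\min\{1,3u\}$ for $u\le\frac12$.

For $0<d<\frac13$ it follows that
$$\frac{1}{d\log J}\,\bigl(F,\ S(d),\ A(d)\bigr)\to\Bigl(\frac2{5d},\ \frac2{1+2d},\ \frac32\Bigr).$$
For large $J$, the exponent $A(d)$ is strictly the smallest when $d<\frac16$, so that $R_c<R_q$. The exponent $S(d)$ is strictly the smallest when $\frac16<d<\frac13$. Together with Section 5.1, this shows that no term in (1) can be dropped.

## 6. Conclusions

Under (a)–(d), a number of subjects proportional to $\log p$ suffices to recover every cluster, including every singleton. Formulas (1) and (2) give the exact constant. There is no gap between what is statistically possible and what is possible in polynomial time. For prior-almost every parameter, the VariScan posterior loses nothing to first order by having to learn the discount, the latent distribution and the noise variances.

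The behavior at the thresholds remains open. So does the case in which the latent vectors of different clusters are dependent.

## Appendix A. Preliminary lemmas

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. When it is finite, the log-density is integrable, so the law of large numbers applies to it.

**Lemma A.1.** *Let $\mu$ be a probability measure, and let $K_0(\cdot|a)$ and $K_1(\cdot|a)$ be mutually absolutely continuous probability kernels. For $0<t<1$ and $w>0$, put*
$$z_t(a)=\int(dK_1/dK_0)^t\,dK_0,\qquad \Phi(t,w)=-w\log\int z_t^{1/w}\,d\mu .$$
*Define a joint law $Q$ as follows. Its first marginal is proportional to $z_t^{1/w}\mu$, and its conditional law is $(dK_1/dK_0)^tK_0/z_t$. Let $D_*$ be the divergence of the first marginal from $\mu$, and let $D_i$ be the $Q$-average divergence of the conditional law from $K_i$.*

*These divergences are finite, $\Phi$ is continuously differentiable, and*
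$$\Phi=wD_*+(1-t)D_0+tD_1,\qquad \partial_w\Phi=D_*,\qquad\partial_t\Phi=D_1-D_0 .$$
*Moreover $z_{1/2}^2\le z_t\le1$, and $z_t\to1$ as $t\to0$ or $t\to1$.*

*Proof.* The function $t\mapsto\log z_t(a)$ is convex and continuous on $[0,1]$, smooth in the interior, and zero at both ends. This gives the last assertions and the bound
$$|\partial_t\log z_t|\le|\log z_t|/\min(t,1-t).$$
Since $z^{1/w}|\log z|$ is bounded on $(0,1]$, locally uniformly in $w$, we may differentiate under the integral. With $e=E_Q\,\partial_t\log z_t$, direct substitution gives
$$D_0=te-E_Q\log z_t,\qquad D_1=(t-1)e-E_Q\log z_t,\qquad wD_*=E_Q\log z_t+\Phi .$$
It also gives $\partial_t\Phi=-e$ and $w\,\partial_w\Phi=\Phi+E_Q\log z_t$. The formulas follow. ∎

**Lemma A.2.** *Let $d>0$.*

*(i) There is a symmetric law $Q$ on pairs with $D(Q\|m_2)=F$ and $D(Q\|m\otimes m)=2F$.*

*(ii) Put $\kappa=S(d)$. There are $b\in[0,\kappa]$ and a law $Q$ of $(V,X)$ such that*
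$$D(Q_V\|G)\le b,\quad D(Q_X\|m)\le\kappa,\quad D(Q\|G\otimes m)=b+\kappa,\quad E_Q\log g=\kappa-\frac{\kappa-b}{d}.$$

*(iii) Let $P$ be the law of $(V,X,V')$ under which $V,V'$ are independent from $G$ and $X\sim f_V$. Suppose $A(d)<F$. Then there are $b,\beta\ge0$ with $b/d+\beta=\Lambda(d)/d$, and a law $Q$ invariant under exchanging $V$ and $V'$, whose marginal divergences from $P$ satisfy*
$$D_V=D_{V'}\le b,\quad D_{VV'}\le2b,\quad D_{VX}\le b+\beta,\quad D_{VXV'}\le2b+\beta .$$

*Proof of (i).* Apply Lemma A.1 with $\mu$ a point mass, $K_0=m_2$ and $K_1=m\otimes m$. At the maximizing $t$, which is interior, $\psi'(t)=F$ and $\psi(t)=(1+t)F$. Thus $D_1-D_0=F$ and $D_0+tF=(1+t)F$.

*Proof of (ii).* We first show that the supremum defining $S(d)>0$ is attained. Its denominator is at least $\max(1,w)$. A sequence with no limit point in the domain has a subsequence of one of three types.

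- If $w\to\infty$, the ratio is at most $-\log\int Z_{1/2}^{2/w}dG\to0$.
- If $w\to0$, it is at most $-\log\int M_{1/2}^{2w}dm\to0$.
- If $w$ has a positive finite limit and $y\to0$ or $y\to1$, then $\Psi\to0$ by dominated convergence.

So a maximizer $(w,y)$ exists.

For $w\ge1$ we have $\Psi=\Phi(y,w)$ with $(\mu,K_0,K_1)=(G,m,f_v)$. For $w\le1$ we have $\Psi=w\Phi(y/w,1/w)$ with $(\mu,K_0,K_1)=(m,G,g(\cdot,x)G)$. At $w=1$ the two tilted laws coincide. For the tilted law $Q$, write
$$\ell=E_Q\log g,\quad D_\otimes=D(Q\|G\otimes m),\quad b_-=D(Q_V\|G),\quad b_+=D_\otimes-D(Q_X\|m).$$
Then $b_-\le b_+$. By Lemma A.1, $\partial_y\Psi=-\ell$, while $\partial_w\Psi$ equals $b_-$ on the branch $w\ge1$ and $b_+$ on the branch $w\le1$. On either branch,
$$\Psi=D_\otimes-y\ell+(w-1)\,\partial_w\Psi .$$

The function $\Psi-\kappa(1+w-y)$ has its maximum, zero, at $(w,y)$. The direction $(0,-1)$ is feasible, so $\kappa-\ell\ge0$. The direction $(0,1)$ is feasible when $y<dw$, so $(y-dw)(\kappa-\ell)=0$.

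Put $b=\kappa-d(\kappa-\ell)\le\kappa$. Both directions $\pm(1,d)$ are feasible. Hence $b$ is at least the right derivative of $\Psi$ in $w$ and at most the left derivative. It follows that $b_-\le b\le b_+$ and $\Psi=D_\otimes-y\ell+(w-1)b$. Therefore
$$0=\Psi-\kappa(1+w-y)=D_\otimes-b-\kappa+(y-dw)(\kappa-\ell)=D_\otimes-b-\kappa .$$
Finally, $D(Q_X\|m)=D_\otimes-b_+\le\kappa$.

*Proof of (iii).* Suppose $d\le\frac12$. Use $(\mu,K_0,K_1)=(G\otimes G,f_v,f_{v'})$ with $t=\frac12$ and $w=1/(2d)$, so that $\Phi=\Lambda(d)/d$. Put $b=D_*/2$ and $\beta=D_0=D_1$. Then $\Phi=b/d+\beta$, $D_{VV'}=2b$ and $D_{VXV'}=2b+\beta$. Superadditivity gives $D_V\le b$, and convexity gives $D_{VX}\le D_V+\beta$.

Suppose $d>\frac12$. For $u\in[\frac12,d]$, use $(\mu,K_0,K_1)=(m,G,g(\cdot,x)G)$ with $t=w=u$. Put $a=D_*+D_1=D_{VX}$ and $b=D_0$. Then
$$\Lambda(u)=ua+(1-u)b,\qquad\Lambda'(u)=a-b,$$
with a right derivative at $\frac12$.

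If $\Lambda'(d)\ge0$, take $u=d$ and $\beta=a-b$. Let $V'$ be a conditionally independent copy of $V$ given $X$. Convexity gives $D_V\le b$ and $D_{VV'}\le2b$. The chain rule gives $D_{VXV'}=a+b=2b+\beta$.

If $\Lambda'(d)<0$, let $u$ maximize $\Lambda$ on $[\frac12,d]$. Either $a=b$, or $u=\frac12$ and $a\le b$. In both cases $a\le(a+b)/2=\Lambda(u)$. Draw $(V,X)$ from the tilted law and then $X'\sim f_V$, and let $Q'$ be the law of $(X,X')$. By data processing,
$$D(Q'\|m_2)\le a,\qquad D(Q'\|m\otimes m)\le D_*+b\le a+b .$$
Jensen's inequality gives $\psi(t)\le(1-t)a+t(a+b)\le(1+t)\Lambda(u)$ for every $t$. Thus $F\le A(d)$, which was excluded. ∎

**Lemma A.3.** *Let $P=P_{12}\otimes P_3$ be a law on triples. Generate the following array:*

- *$U_k$, for $k\le N_1$, i.i.d. from $P_1^{(n)}$;*
- *$U_{kj}$, for $j\le N_2$, conditionally i.i.d. from $P_{2|1}^{(n)}(\cdot|U_k)$;*
- *$U'_l$, for $l\le N_3$, i.i.d. from $P_3^{(n)}$ and independent of the rest.*

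*Suppose $N_i\ge e^{nr_i-o(n)}$, and that a law $Q$ satisfies $D(Q_I\|P_I)<\sum_{i\in I}r_i$ for $I=\{1\},\{3\},\{1,2\},\{1,3\},\{1,2,3\}$. If $Q^{(n)}(T_n)\to1$, then with probability tending to one some triple $(U_k,U_{kj},U'_l)$ lies in $T_n$.*

*Proof.* Let $L_I=dQ_I^{(n)}/dP_I^{(n)}$ and $D_I=D(Q_I\|P_I)$. For small $\gamma>0$, intersect $T_n$ with the five events $L_I\le e^{n(D_I+\gamma)}$. The resulting set $T'$ still has $Q^{(n)}$-probability tending to one.

Let $W$ be the average of $L_{\{1,2,3\}}1_{T'}$ over all triples in the array, so that $EW\to1$. Two triples are either independent or share exactly the variables in one of the five sets $I$. In the latter case they are conditionally independent given those variables. Their cross moment is then at most
$$E\bigl[L_I^2\,1\{L_I\le e^{n(D_I+\gamma)}\}\bigr]\le e^{n(D_I+\gamma)}.$$
Such pairs form a fraction at most $\prod_{i\in I}N_i^{-1}$ of all pairs. Hence $\operatorname{Var}W\to0$ and $P(W>0)\to1$. ∎

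## Appendix B. Proof of Theorem 4.1

Call an event *overwhelming* if it fails with probability $O(e^{-cn})$ for some $c>0$.

**Step 1: reductions.** Increase $R$ slightly, so that $R>0$ and $p\le e^{nR}$ for large $n$. The only decay property we use is $\sum_k\pi_k^u<\infty$ for all $u>d$.

If $d=0$, we may therefore replace $d$ by a small positive number, provided the thresholds do not drop in the limit. As $d\downarrow0$, we have $F/d\to\infty$ and $\Lambda(d)/d\to-\iint\log B\,dG\,dG$. Taking $w=y/d$ gives
$$\liminf_{d\downarrow0}S(d)/d\ge-y^{-1}\int\log Z_y\,dG .$$
The right side increases to $-\iint\log g\,dG\,dm$ as $y\downarrow0$. So we may assume $d>0$.

Choose $t$, a pair $(w,y)$ with $y\le dw$, and $u\le d$ such that
$$(1+t)dR<\psi(t),\qquad(1+w-y)dR<\Psi(w,y),\qquad dR<\Lambda(u).\tag{4}$$
The third inequality is needed only for the partition, and only in Step 5.

Quantization replaces $g(v,\cdot)$ and $g_2$ by conditional expectations, which converge in $L^1$ as $K\to\infty$. Then $Z_y$, $M_u$ and $B$ converge in probability, and they lie in $[0,1]$. Hence (4) persists for large $K$. On the resulting finite alphabet it persists for small $\varepsilon$, by bounded convergence.

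From now on, all symbols refer to the preprocessed model. In it, every $f_v(x)$ is at least a positive constant. Write $f_k$ for the law of a column of cluster $k$ given its latent vector. Put
$$\bar q=e^{n(dR+\eta)},\qquad\rho_k=e^{nR}\pi_k,\qquad\mathcal H=\{k:\rho_k\ge1\}.$$
For $u_0$ slightly above $d$, the sum $\sum_k\rho_k^{u_0}$ is exponentially smaller than $\bar q$. It bounds $Eq\le\sum_k\min(1,\rho_k)$, so $q\le\bar q$ is overwhelming. It also gives, for large $n$,
$$\sum_{k\in\mathcal H}\rho_k^{u'}\le\bar q\qquad\text{for all }0<u'\le d.\tag{5}$$

**Step 2: the ideal run.** Consider the run in which every screening and linking decision is replaced by the correct one. Let $N_{kr}$ be the number of $j\le p_r$ with $c_j=k$, and let $q_r$ be the number of labels present. After stage $r$, the established labels are $\mathcal E_r=\{k:N_{kr}\ge h\}$. We show that, overwhelmingly, every test evaluated along the ideal run gives the correct answer. The actual run then agrees with it by induction.

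Call $k$ *frequent* at stage $r$ if $p_r\pi_k\ge h/6$. By Chernoff bounds, the following are overwhelming, simultaneously for all $r$.

- Frequent labels have $p_r\pi_k/2\le N_{kr}\le2p_r\pi_k$.
- All other labels have $N_{kr}<h$. Here we sum the bound $(ep_r\pi_k/h)^h\le2^{1-h}p_r\pi_k$ over $k$.
- The total count of the non-frequent labels is at least half its mean, unless that mean is at most $h$.

These facts have three consequences. First, each established label lies in $\mathcal H$ and has $\hat\pi_k/\pi_k\in[\frac12,2]$. Second, a label outside $\mathcal E_r$ has $p_r\pi_k<2h$, so every true cluster in the pool has at most $4h^2$ members. Third,
$$p_r\sum_{k\notin\mathcal E_r}\pi_k\le4hq_r.\tag{6}$$
For (6), the frequent labels outside $\mathcal E_r$ are all present and contribute at most $2hq_r$. The others have total count at most $hq_r$, and so contribute at most $2hq_r$.

Each factor of $\hat f_k$ is an empirical distribution of at least $h$ conditionally i.i.d. observations. By Hoeffding's inequality, all these factors are overwhelmingly within any fixed distance of their targets. The same holds for $\hat m$ and for the joint empirical distributions of all pairs among the first $n$ columns. Overwhelmingly those columns contain a co-clustered pair. Since $m_2\ne m\otimes m$, the pair defining $\hat m_2$ is then co-clustered.

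All the target probabilities are bounded below. Hence, overwhelmingly and uniformly in their arguments,
$$\hat f_k/f_k,\quad \hat m^{(n)}/m^{(n)},\quad\hat g_2^{(n)}/g_2^{(n)}\ \in[1/h,\,h].\tag{7}$$
Below, we use (7) to include each error in an event that does not involve the estimated densities. We then bound the probability of that event without conditioning on (7).

**Step 3: linking.** Condition on the allocations. They determine the ideal pool, whose size is $N\le4h^2\bar q$. It contains at most $4h^2N$ co-clustered pairs, each with law $m_2^{(n)}$, and at most $N^2$ other pairs, each with law $(m\otimes m)^{(n)}$.

An error requires $g_2^{(n)}\le hN$ for a pair of the first kind, or $g_2^{(n)}>N/h$ for a pair of the second. By Markov's inequality, the expected number of such pairs is at most
$$\bigl\{4h^2N(hN)^t+N^2(h/N)^{1-t}\bigr\}e^{-n\psi(t)}\le5h^3(4h^2\bar q)^{1+t}e^{-n\psi(t)}.$$
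By (4), this is exponentially small when $\eta$ is small.

**Step 4: screening.** Consider stage $r+1$. Condition on the first $p_r$ allocations and on the latent vectors of $\mathcal E_r$ only. A new column whose label is outside $\mathcal E_r$ then has law $m^{(n)}$. Put
$$\phi_1=p_r\sum_{k\in\mathcal E_r}\pi_kf_k,\qquad\phi_0=q_r\,m^{(n)}.$$
The ratio of the two sides of (3) is within a factor $2h^2$ of $\phi_1/\phi_0$. There are at most $hp_r$ new columns. By (6), the expected number falling in the error regions is at most
$$h\int\phi_1\,1\{\phi_1\le2h^2\phi_0\}+4h^2\int\phi_0\,1\{\phi_0\le2h^2\phi_1\}\le10h^4I_1,$$
where integrals are sums over columns and
$$I_1=\int\min\Bigl\{\sum_{k\in\mathcal H}a_k,\ \bar q\,m^{(n)}\Bigr\},\qquad a_k=\rho_kf_k .$$
It remains to bound $E\min(1,10h^4I_1)$. We use $\min(a,b)\le a^yb^{1-y}$, the subadditivity of powers at most one, and (5) with $u'=y/w$.

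If $w\ge1$, then $I_1\le\bar q^{1-y}\sum_{k\in\mathcal H}\rho_k^y\prod_iZ_y(v_{ik})$. Therefore
$$E\,I_1^{1/w}\le\bigl(\bar q^{\,1+w-y}e^{-n\Psi(w,y)}\bigr)^{1/w}.$$
If $w\le1$, use $(\sum a_k)^y\le(\sum a_k^{y/w})^w$ and Jensen's inequality for each column. This gives
$$E\,I_1\le\bar q^{\,1+w-y}e^{-n\Psi(w,y)}.$$
In both cases, (4) makes $E\min(1,10h^4I_1)$ exponentially small for small $\eta$.

Steps 2–4 show that the pool and the list of established clusters are correct at every stage. This proves the assertion about $q$.

**Step 5: assignment.** If a member of established cluster $k$ is sent to $l\ne k$, then $a_k\le4h^2a_l$ at its column. Given the latent vectors, the expected number of columns for which this holds with $k,l\in\mathcal H$ is at most $(1+4h^2)I_2$, where
$$I_2=\int\Bigl(\sum_{k\in\mathcal H}a_k-\max_{k\in\mathcal H}a_k\Bigr).$$

If $u\le\frac12$, bound the integrand by $\sum_{k\ne l}\sqrt{a_ka_l}$. Subadditivity and (5) give
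$$E\,I_2^{2u}\le\bigl(\bar q\,e^{-n\Lambda(u)}\bigr)^2.$$
If $u\ge\frac12$, order the terms as $a_{(1)}\ge a_{(2)}\ge\cdots$. Since $a_{(k)}^{2u}\le a_{(1)}^ua_{(k)}^u$,
$$\Bigl(\sum_{k\ge2}a_{(k)}\Bigr)^{2u}\le\Bigl(\sum_{k\ge2}a_{(k)}^u\Bigr)^2\le\sum_{k\ne l}a_k^ua_l^u .$$
Jensen's inequality and the independence of the latent vectors then give
$$E\,I_2\le\bigl(\bar q\,e^{-n\Lambda(u)}\bigr)^{1/u}.$$
By the third inequality in (4), overwhelmingly no such error occurs when $\eta$ is small. ∎

## Appendix C. Proof of Theorem 4.2

Revealing extra information can only help an estimator, and we do so repeatedly. For $d>0$ and $b>0$, define the block of labels
$$\mathcal K(b)=\{k:e^{nb}<k\le2e^{nb}\}.$$
By (a), $\pi_k=e^{-nb/d+o(n)}$ uniformly on the block, and its total mass tends to zero.

### C.1. The number of clusters when $d>0$

**Reduction to Poisson processes.** We use the following bound of Barbour and Hall (1984). A sum of independent Bernoulli variables with success probabilities $s_k$ is within $\max_ks_k$, in total variation, of the Poisson law with the same mean.

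Fix finitely many distinct blocks, and reveal all covariates with labels outside them, together with those labels. The number of remaining covariates is binomial with vanishing success probability, so we may replace it by a Poisson variable. The counts of the remaining labels are then independent Poisson variables with means $p\pi_k$. The order of the columns carries no information.

Take $b_2>b_1>dR$, both close to $dR$. In $\mathcal K(b_1)$, reveal the clusters of size at least two. In $\mathcal K(b_2)$, reveal the clusters of size other than two. With probability tending to one, fewer than half the labels of each block are revealed.

Conditionally, the numbers of hidden singletons and hidden pairs are independent sums of Bernoulli variables with uniformly vanishing success probabilities. Their means are
$$e^{n(b_1+R-b_1/d)+o(n)}\quad\text{and}\quad e^{n(b_2+2R-2b_2/d)+o(n)}.$$
Both rates tend to $dR$ as $b_1,b_2\downarrow dR$. Apply the Poisson approximation again, then thin and reveal the excess. We obtain the following for any prescribed $\kappa'\in(0,dR)$, with $\lambda=e^{n\kappa'}$ and up to $o(1)$ in total variation:

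- The hidden singletons form a Poisson process $\Xi$ with intensity $\lambda m^{(n)}$.
- The hidden pairs, randomly ordered, form an independent Poisson process with intensity $\lambda m_2^{(n)}$.

**Undetectable additions.** Let $\nu$ be a symmetric law on $r$-tuples of columns, $r\in\{1,2\}$, with density $\varphi$ relative to $(m^{(n)})^{\otimes r}$. Add the points of one independent $\nu$-tuple to $\Xi$. By the Mecke formula (Last and Penrose, 2017), the new process has density $W=\lambda^{-r}\sum\varphi$ relative to the law of $\Xi$. The sum is over ordered tuples of distinct points. The same formula gives $EW=1$ and
$$\operatorname{Var}W=\frac{\int\varphi^2}{\lambda}\quad(r=1),\qquad \operatorname{Var}W=\frac{4\int\varphi_1^2}{\lambda}+\frac{2\iint\varphi^2}{\lambda^2}\quad(r=2),\tag{8}$$
where $\varphi_1$ is the marginal density.

Suppose this variance tends to zero. By the triangle inequality, adding $j$ independent tuples changes the law of $\Xi$ by at most $j\cdot o(1)$ in total variation. Now add $J\sim\text{Poisson}(\mu)$ tuples, with $\mu$ fixed. Any guess of $J$ based on the superposition is correct with probability at most $\max_jP(J=j)+o(1)$.

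In each of the two cases below, we mark such a Poisson family of tuples by thinning. We reveal everything except the division of the superposition into $\Xi$ and marked tuples. With probability tending to one, we shall have
$$q=(\text{number of revealed clusters})+(\text{number of points in the superposition})-J.\tag{9}$$
Letting $\mu\to\infty$ then proves that $P(\hat q=q)\to0$.

**Case 1: $dR>F$.** Choose $\gamma>0$ with $\kappa'=F+2\gamma<dR$. Take $Q$ from Lemma A.2(i). By data processing, its marginals have divergence at most $F$ from $m$.

Let $T$ be the symmetric set on which:

- the density of $Q^{(n)}$ relative to $m_2^{(n)}$ is at most $e^{n(F+\gamma)}$;
- its density relative to $(m\otimes m)^{(n)}$ is at most $e^{n(2F+\gamma)}$;
- both marginal densities relative to $m^{(n)}$ are at most $e^{n(F+\gamma)}$.

Then $Q^{(n)}(T)\to1$. Put $\nu=Q^{(n)}(\cdot\mid T)$. For large $n$ we have $\varphi\le2e^{n(2F+\gamma)}$ and $\varphi_1\le2e^{n(F+\gamma)}$, so (8) tends to zero. Also $\mu\nu\le\lambda m_2^{(n)}$, so the hidden pairs can be thinned to intensity $\mu\nu$. Each marked pair adds two points and one cluster, which gives (9).

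**Case 2: $dR>\kappa=S(d)$.** Take $b$ and $Q$ from Lemma A.2(ii), and put $\ell=E_Q\log g$. Since $R-b/d+\ell=\kappa+(R-\kappa/d)>\kappa$, we can choose $\gamma>0$ with
$$\kappa':=\kappa+2\gamma<dR,\qquad R-(b+\gamma)/d+\ell-\gamma>\kappa'.\tag{10}$$
Include $\mathcal K(b+\gamma)$ among the fixed blocks, and reveal its latent vectors $\boldsymbol v_k$. Define
$$\mathcal A=\Bigl\{\boldsymbol x:\max_{k\in\mathcal K(b+\gamma)}g^{(n)}(\boldsymbol v_k,\boldsymbol x)\ge e^{n(\ell-\gamma)}\Bigr\}.$$

Apply Lemma A.3 with $P_1=G$, a trivial second variable, $P_3=m$, and $(r_1,r_2,r_3)=(b+\gamma,0,\kappa+\gamma)$. It shows that, among $\lfloor e^{n(\kappa+\gamma)}\rfloor$ independent draws from $m^{(n)}$, one lies in $\mathcal A$ with probability tending to one. By a union bound given the latent vectors, $e^{n(\kappa+\gamma)}m^{(n)}(\mathcal A)\ge\frac12$ with probability tending to one. On this event, $\lambda m^{(n)}(\mathcal A)\ge e^{n\gamma}/2$.

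Put $\nu=m^{(n)}(\cdot\mid\mathcal A)$. Then (8) equals $1/\{\lambda m^{(n)}(\mathcal A)\}$ and tends to zero. The columns with labels in $\mathcal K(b+\gamma)$ form a Poisson process. By (10), its intensity on $\mathcal A$ is at least $\lambda m^{(n)}$, and hence at least $\mu\nu$. Thin it to intensity $\mu\nu$.

Since $b+\gamma<dR$, all clusters in this block are exponentially large with probability tending to one. So each keeps a revealed member. Each marked column then adds one point and no cluster, which gives (9). This proves part 2.

### C.2. The partition

**The case $d>0$.** By part 2, we may assume $R\le R_q$. Then $R>R_c$ gives $A(d)<dR\le F$, so Lemma A.2(iii) applies and $R>b/d+\beta$. Choose $\gamma>0$ with
$$R-(b+2\gamma)/d>\beta+\gamma ,$$
and let $\mathcal K=\mathcal K(b+\gamma)\cup\mathcal K(b+2\gamma)$.

Reveal all latent vectors and the first $\lfloor p/2\rfloor$ allocations. With probability tending to one, every label in $\mathcal K$ occurs in the first half and has at least $e^{n(\beta+\gamma)}$ members in the second half. The true partition then determines $c_j^*=c_j\,1\{c_j\in\mathcal K\}$ for every $j$ in the second half.

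These variables are conditionally independent given the data and the revealed information. The best guess of all of them is therefore the coordinatewise posterior mode. It fails if some $j$ in the second half has $c_j=k\in\mathcal K$ and
$$\pi_lf_l(\boldsymbol x_j)>\pi_kf_k(\boldsymbol x_j)\quad\text{for some }l\in\mathcal K.\tag{11}$$

Under the law $Q$ of Lemma A.2(iii), the variable $\log\{g(V',X)/g(V,X)\}$ is integrable, being a difference of two log-densities with finite divergences. By symmetry its mean is zero. Hence the set
$$T_n=\bigl\{g^{(n)}(\boldsymbol v',\boldsymbol x)\ge e^{-n\gamma/(2d)}g^{(n)}(\boldsymbol v,\boldsymbol x)\bigr\}$$
has $Q^{(n)}$-probability tending to one.

Condition on the allocations and apply Lemma A.3 with $(r_1,r_2,r_3)=(b+2\gamma,\beta+\gamma,b+\gamma)$. The three arrays are the latent vectors of $\mathcal K(b+2\gamma)$, their members in the second half, and the latent vectors of $\mathcal K(b+\gamma)$. With probability tending to one, some triple lies in $T_n$. For it, $\pi_l/\pi_k=e^{n\gamma/d+o(n)}$, so (11) holds.

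**The case $d=0$.** Use the same side information, with $\mathcal K=\{1,2\}$. Choose $\gamma>0$ with $R_c+\gamma<R$. Given the two latent vectors, let $Q_n$ be the law proportional to $\sqrt{f_1f_2}$.

By symmetry, the mean divergence per subject of $Q_n$ from each of $f_1$ and $f_2$ is $R_c$. By the law of large numbers, the $Q_n$-probability that both densities $dQ_n/df_1$ and $dQ_n/df_2$ are at most $e^{n(R_c+\gamma)}$ tends to one in probability. Consequently, with probability tending to one,
$$\int\min(\pi_1f_1,\pi_2f_2)\ge\tfrac12\pi_2e^{-n(R_c+\gamma)}.$$
The left side is a lower bound on the error probability of the posterior mode for each $c_j^*$. These errors are conditionally independent over at least $p/2$ covariates, so one occurs with probability tending to one. This proves part 1.

### C.3. The number of Dirichlet process clusters

A *shape* $s$ lists the numbers $s_i$ of clusters of size $i$. By the Ewens formula, its probability is proportional to $\prod_i(\alpha/i)^{s_i}/s_i!$.

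Consider the shapes with $s_1\ge1$ and largest cluster size $N\ge\max(2,p/n)$. Their total probability tends to $1-e^{-\alpha}$, because $s_1$ is asymptotically Poisson with mean $\alpha$, and $N/p$ has a positive limit. Form $s'$ by absorbing one singleton into a largest cluster. This map is injective, it lowers $q$ by one, and
$$\frac{P(s')}{P(s)}=\frac{s_1s_NN}{\alpha(N+1)}\ge\frac1{2\alpha}.$$

Compare the data under $s$ and $s'$, given the latent vector $\boldsymbol v$ of the enlarged cluster and the positions of the $N+1$ columns concerned. The likelihood ratio of $s$ to $s'$ is the average $W$ of $1/g^{(n)}(\boldsymbol v,\boldsymbol x_j)$ over those columns.

Choose $\gamma>0$ with $R_q+\gamma<R$. Replace by zero the terms exceeding $e^{n(R_q+\gamma)}$, and call the resulting average $W'$. Under $s'$, its conditional mean tends to one in probability, by the law of large numbers under $G\otimes m$. Its conditional variance is at most $e^{n(R_q+\gamma)}/(N+1)\to0$. Since $W\ge W'$ and $EW=1$, we obtain $E|W-1|\to0$, uniformly in $s$.

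The error probabilities of $\hat q$ under $s$ and $s'$ therefore sum to at least $1-o(1)$. Multiply by $\min\{P(s),P(s')\}$ and sum over $s$. Each shape is used at most twice, which proves part 3. ∎

## Appendix D. Proof of Theorem 4.3

A draw from the posterior is a randomized estimator. The assertions of convergence to zero thus follow from Theorem 4.2.

For the other assertions, work under the joint law of $\theta\sim\Pi$ and the infinite array. Attach independent auxiliary variables to the entries, for use in the preprocessing. Let $\mathcal F_n$ be generated by $\boldsymbol X_n$ and its auxiliary variables. These $\sigma$-fields increase, and the auxiliary variables do not alter the posterior.

Almost surely, two columns are co-clustered exactly when their limiting joint empirical distribution is not a product measure, because $m_2\ne m\otimes m$. So the true partitions $\mathcal C_n$ are measurable with respect to $\mathcal F_\infty$, up to null sets.

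For a rational tuning vector $\zeta$, let $\hat{\mathcal C}_n^\zeta$ be the output of the procedure. Define
$$E_{\zeta,N}=\{\hat{\mathcal C}_n^\zeta=\mathcal C_n\text{ for all }n\ge N\}.$$
For $n\ge N$, the posterior probability of the partition $\hat{\mathcal C}_n^\zeta$ is at least $P(E_{\zeta,N}\mid\mathcal F_n)$. By Lévy's zero–one law, this tends to one almost surely on $E_{\zeta,N}$. Hence the posterior probability of the true partition tends to one almost surely on the countable union of the events $E_{\zeta,N}$.

By Theorem 4.1 and the Borel–Cantelli lemma, that union has probability one under every $\theta$ with $R<R_c(\theta)$. Fubini's theorem completes the proof of part 1. Part 2 follows in the same way, with the number of clusters in place of the partition. ∎
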